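# SUFFICIENCY AND SYMMETRY IN ANALYTIC PRE-LAYERNORM TRANSFORMERS: EXACT OBSTRUCTIONS AND THE COST OF APPROXIMATE INVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian predictor gives the same answer on datasets with the same sufficient statistics. Transformers trained on linear regression have been observed not to, even when penalised for it. We identify an architectural obstruction. It applies at every depth and width to residual networks whose sublayers and readout are analytic functions of normalised tokens. If the embeddings are injective after centring and every token matters, the affine input symmetries of such a network form a compact group that only permutes tokens and transforms them separately. Given at least two examples, such a network cannot depend on them only through the regression sufficient statistics unless it ignores them.

We then quantify approximate invariance for softmax–GELU Transformers that beat the zero predictor by a fixed margin. For a fixed architecture and Gaussian pretraining distribution, their mean squared sensitivity to context rotations is at least an inverse power of the weight norm, with a non-explicit exponent. If the margin must persist as the context scale tends to infinity, the least sensitivity attainable uniformly over one-spike covariances is of order $1/\log^2 B$, where $B$ bounds the weight norm and residual width. This rate is sharp for fixed depth, dimension $d\ge5$ and context count $n\ge2d$.

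## 1 INTRODUCTION

In-context learning (ICL) allows one pretrained Transformer to serve as an inference procedure for many datasets. Prior-data fitted networks use it to approximate Bayesian prediction (Müller et al., 2022), and linear regression is the standard setting in which to compare the approximation with its target (Garg et al., 2022). A task is a vector $\beta\sim\mathcal N(0,I_d)$. The context consists of $n$ examples with $y_i=x_i^\top\beta+\varepsilon_i$ and independent standard Gaussian noise. For a query $x_\star$, the posterior mean of $x_\star^\top\beta$ is the ridge predictor

$$f_R=x_\star^\top(M+I_d)^{-1}b,\qquad M=X^\top X,\quad b=X^\top y. \tag{1}$$

A *context rotation* $(X,y)\mapsto(AX,Ay)$, with $A\in O(n)$, preserves $(M,b)$. It therefore preserves ridge, along with the full-context gradient and Newton–Schulz iterations proposed as explanations of ICL (von Oswald et al., 2023; Fu et al., 2024).

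Anonymous (2027) found that trained pre-LayerNorm Transformers are sensitive to these rotations. A strong penalty lowered their measure of sensitivity only from 0.0328 to 0.0195. They also found large errors at large context scales, and suggested that finite training yields accurate approximations that lack the invariances of the target. Their experiments leave open whether some other choice of weights is invariant, what it costs to approach invariance, and whether the two failures are related. We establish the following.

- **Affine symmetries cannot mix tokens.** For analytic pre-normalised networks that embed tokens injectively and use all of them, the symmetry group is compact and acts by permutations and tokenwise maps (Theorem 1).
- **Exact sufficiency forces the network to ignore its context.** In the same class, with a shared embedding that need not be injective, this holds for the regression statistics whenever $n\ge2$. It also holds for every additive polynomial statistic with fewer than $n$ components (Theorem 2).
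- **Approximate invariance requires growing weights.** For a fixed softmax–GELU architecture and Gaussian environment, beating the zero predictor by a fixed margin forces sensitivity at least an inverse power of the weight norm. Under a fixed weight bound, an increasingly strong symmetry penalty removes all gain over the zero predictor (Theorem 3 and Corollary 1).
- **Accuracy at large scale makes invariance much more costly.** Suppose a softmax–GELU Transformer keeps such a margin in the large-scale limit. For fixed depth, $d\ge5$ and $n\ge2d$, sensitivity at most $\gamma$ on all one-spike covariances requires size $\exp(\Theta(\gamma^{-1/2}))$, and this size suffices (Theorem 4).

### 1.1 Related Work

Naim et al. (2025) show that final normalisation bounds predictions, although the residual stream carries unbounded inputs. Anonymous (2027) use this to exclude affine dependence on the query magnitude. Boundedness cannot exclude rotation invariance, since the orbits are compact and bounded invariant functions are plentiful. Nagler (2023) studies how the influence of one example diminishes as the context grows. Our results hold at a fixed context count.

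The closest structural result is by Ông & Bökman (2026), who characterise the equivariance of one attention layer under a given tokenwise group action. Shahverdi et al. (2026) deduce layerwise from end-to-end equivariance under an identifiability hypothesis, which they note is open for deep nonlinear attention. We ask which actions can be symmetries of a complete network, and need no identifiability. Chlon & Chlon (2026) compute a price of symmetry for rank-limited heads, whereas our exact obstruction persists at every width. Santos-Escriche et al. (2026) examine how Transformers learn approximate symmetries of point clouds.

Using analytic continuation to recover the structure of a network goes back to Fefferman (1994). Theorem 3 uses the standard finiteness argument for Noetherian functions (see Gabrielov & Khovanskii, 1998). The idea behind Theorem 4, that normalising observations discards information about covariance shape, is familiar from Tyler (1987).

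## 2 SET-UP

### 2.1 Prompt environments

Write $z_i=(x_i,y_i)$, and let $Z$ be the matrix with these rows. The query is independent of everything else, has all moments finite, and satisfies $\mathbb E[x_\star x_\star^\top]=(\nu/d)I_d$ with $\nu\ge1$.

A *Gaussian environment* draws a bounded random positive definite matrix $\Sigma$, independently of $\beta$. It then draws the $x_i$ independently from $\mathcal N(0,\Sigma)$. At each context count, the baseline curriculum of Anonymous (2027) has this form.

### 2.2 Networks

Let $p$ be the residual width and fix $\epsilon_0>0$. Let $\Pi$ be the centring projection on $\mathbb R^p$, or the identity for RMSNorm, and put

$$N(h)=\frac{\Pi h}{\sqrt{\|\Pi h\|^2/p+\epsilon_0}}.$$

An *analytic pre-normalised network* on tokens $z_1,\dots,z_m$ is a function of the form

$$h_i^0=E_iz_i+e_i,\qquad h_i^{k+1}=h_i^k+U_i^k\big(N(h_1^k),\dots,N(h_m^k)\big),\qquad f=U\big(N(h_1^K),\dots,N(h_m^K)\big), \tag{2}$$

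where the maps $U_i^k$ and $U$ are real-analytic everywhere. We write $\pi_i=\Pi E_i$, or simply $\pi$ when the context tokens share an embedding matrix.

This class allows softmax or linear attention, GELU or SwiGLU feedforward maps, learned normalisation gains and shifts, masks, and positional embeddings. It does not include ReLU or post-LayerNorm networks.

A *standard Transformer* $f_\theta$ is the special case studied by Anonymous (2027), at arbitrary size. It has $L$ pre-LayerNorm blocks, each with softmax attention and a one-hidden-layer GELU map, followed by LayerNorm and an affine readout of the query token. There are no positional embeddings, and every token attends to all context tokens. The vector $\theta$ collects all parameters, and $\|\theta\|$ is its Euclidean norm.

### 2.3 Evaluation

Let $\bar f(Z,x_\star)=\mathbb E_Af(AZ,x_\star)$ for Haar-distributed $A\in O(n)$. The relative risk and the rotation sensitivity are

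$$R(f)=\frac{\mathbb E(f-f_R)^2}{\mathbb Ef_R^2},\qquad D(f)=\frac{\mathbb E(f-\bar f)^2}{\mathbb Ef_R^2}. \tag{3}$$

The zero predictor has $R=1$. The quantity $D$ is the statistic $D_G$ of Anonymous (2027) for context rotations, here averaged over a Gaussian environment. Such environments are rotation invariant, so the Rao–Blackwell identity gives $R(f)=R(\bar f)+D(f)$.

## 3 WHICH SYMMETRIES CAN A TRANSFORMER HAVE?

### 3.1 Affine symmetries

Call an invertible affine map $T$ of the whole input a *symmetry* of $f$ if $f\circ T=f$.

**Theorem 1.** *Let $f$ be an analytic pre-normalised network that depends on each of its tokens, with every $\pi_i$ injective. Every symmetry of $f$ has the form $(Tz)_{\sigma(i)}=T_iz_i$, for a permutation $\sigma$ and affine maps $T_i$. The group of symmetries is compact.*

The proof is given in Appendix A.2. It rests on the fact that the prediction remains analytic when any subset of the tokens is sent to infinity.

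Send all tokens but one to infinity at speed $1/\tau$, and expand the prediction in $\tau$. Normalisation makes each coefficient a bounded function of the remaining token. If a symmetry absorbs that token into the large ones, each coefficient is also a polynomial in it. A bounded polynomial is constant, so the token has no effect.

The symmetries that Theorem 1 permits do occur. With isometric $\pi_i$ and zero offsets, $\sum_i\|N(h_i^0)\|^2$ is invariant under permutations and independent rotations of the tokens.

### 3.2 Sufficient statistics

**Theorem 2.** *Let $f$ be an analytic pre-normalised network whose $n$ context tokens share an embedding matrix, and fix the query.*

*(a) If $n\ge2$ and $f$ is invariant under context rotations, then $f$ does not depend on the context.*

*(b) Let $\psi$ be a polynomial map with $r<n$ components. If $f$ depends on the context only through $\sum_i\psi(z_i)$, then $f$ does not depend on the context.*

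*(c) If $n>d$ and $f(X,y+w)=f(X,y)$ whenever $X^\top w=0$, then $f$ does not depend on $y$.*

The proof is given in Appendix A.3. Parts (a) and (c) cover the context-rotation and orthogonal-noise tests of Anonymous (2027). Part (b) goes beyond regression. In an exponential family with a polynomial sufficient statistic of dimension $r<n$, no nonconstant function of the posterior is computed by such a network, whatever the prior.

By (a) and continuity, every network in this class that uses its context has $D>0$ in every Gaussian environment. Averaging it over rotations therefore strictly lowers its risk.

The normalisation is essential here. An unnormalised linear-attention head computes the invariant $x_\star^\top b$, while Theorem 2 applies to pre-normalised linear attention of any depth.

## 4 THE COST OF APPROXIMATE INVARIANCE

### 4.1 A fixed pretraining distribution

Theorem 2 alone would allow sensitivity to be exponentially small in the weights, as errors from softmax saturation often are. The next result excludes this on the pretraining distribution itself.

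**Theorem 3.** *Fix $d$, $n\ge2$ and a Gaussian environment.*

*(a) For each standard architecture there is an exponent $q$, independent of the environment, with the following property. For every $\delta>0$ there is $c>0$ such that all weights with $R(f_\theta)\le1-\delta$ satisfy*

$$D(f_\theta)\ge c\,(1+\|\theta\|)^{-q}.$$

*(b) For one two-block standard architecture, there are $\delta,C>0$ and weights $\theta_\eta$, for all small $\eta>0$, such that $\|\theta_\eta\|\le C/\eta$, $R(f_{\theta_\eta})\le1-\delta$ and $D(f_{\theta_\eta})\le C\eta^4$.*

The proof is given in Appendix A.4. Part (b) shows that a power law is the correct general form of the bound.

**Corollary 1.** *Fix a standard architecture and an environment as in Theorem 3, and fix $\delta>0$.*

*(i) If a training procedure has $\|\theta_k\|=O(k)$ after $k$ steps, its iterates with $R\le1-\delta$ have $D=\Omega(k^{-q})$. If its iterates are bounded, they have $D$ bounded away from zero whenever $R\le1-\delta$.*

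*(ii) If $\theta_\lambda$ minimises $R+\lambda D$ over a fixed closed ball about the origin, then $R(f_{\theta_\lambda})\to1$ as $\lambda\to\infty$.*

The first hypothesis in (i) holds for any optimiser with bounded steps. The second holds for updates $\theta\leftarrow(1-\alpha_k\mu)\theta-\alpha_kv_k$ with bounded $v_k$, fixed $\mu>0$ and $0\le\alpha_k\mu\le1$. These include AdamW with its usual momentum coefficients and decay on every parameter.

### 4.2 Context scale

Let $u$ be a uniform unit vector, and put $G_s=I_d+(e^s-1)uu^\top$ for $s\ge0$. Let $\mathcal E_{t,s}$ be the Gaussian environment with $\Sigma=tG_s^2$. Its covariance has one spike and condition number $e^{2s}$. For $n\ge d$, define

$$R_\infty=\lim_{t\to\infty}R\ \text{ on }\mathcal E_{t,0},\qquad D_\infty(s)=\lim_{t\to\infty}D\ \text{ on }\mathcal E_{t,s}.$$

Both limits exist (Appendix A.5). Thus $R_\infty$ measures accuracy on large isotropic contexts only. We also define the worst-case sensitivity $\Delta$ and the size $B$ by

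$$\Delta^2=\frac1\nu\,\mathbb E_{x_\star}\sup_{Z,A}\big(f_\theta(AZ,x_\star)-f_\theta(Z,x_\star)\big)^2,\qquad B=2+\|\theta\|+p+1/\epsilon_0.$$

**Theorem 4.** *Let $d\ge5$ and $n\ge2d$.*

*(a) Every standard Transformer satisfies $\sqrt{R_\infty}+\Delta\ge\sqrt{1-1/d}$.*

*(b) There are absolute constants $c,C>0$ such that every standard Transformer with $R_\infty\le1-\delta$, for $\delta>0$, satisfies*

$$\frac1S\int_0^SD_\infty(s)\,ds\ \ge\ \frac{c\,\delta^2}{n\,d\,S^2},\qquad S=C\big(L\log B+\log(n/\delta)\big).$$

*(c) There is $C'$, depending on $n,d,\epsilon_0$ and the query law, such that for every $J\ge1$ some one-block standard Transformer has*

$$B\le e^{C'J},\qquad R_\infty\le C'/J^2,\qquad \sup_{s\ge0}D_\infty(s)\le C'/J^2.$$

The proof is given in Appendices A.5 and A.6.

The inverse iteration analysed by Anonymous (2027, Theorem 1) has $\Delta=0$ and, with enough updates, arbitrarily small $R_\infty$. By (a), no standard Transformer of any size approaches both properties at once.

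Parts (b) and (c) determine what remains possible on average over rotations. Fix $n$, $d$ and the depth. Among models of size at most $B$ with $R_\infty\le1/2$, the infimum of $\sup_sD_\infty(s)$ is $\Theta(1/\log^2B)$ as $B\to\infty$.

## 5 DISCUSSION

An exact description of a standard Transformer by an algorithm acting on $(M,b)$ is impossible at every choice of weights that uses the context. Approximate descriptions are possible, but their accuracy is limited by the size of the weights. The limit becomes much more severe if the model must also work at arbitrarily large scales, which links the two failures reported by Anonymous (2027). Exact sufficiency requires leaving the class (2), for example by forming the statistic before any tokenwise normalisation.

Our results do not predict the sensitivity measured in a particular training run. The exponent in Theorem 3 is not explicit, and Theorem 4 concerns a limit. They also do not explain sensitivity to joint rotations of the covariates and query, which act tokenwise and are permitted by Theorem 1. The dependence of $q$ on the architecture, and the corresponding theory for post-LayerNorm networks, remain open.

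## REFERENCES

Anonymous. Rethinking algorithmic explanations of Transformer in-context learning: A systematic study of noisy linear regression. Under review at ICLR, 2027.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

M. Chlon and L. Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

D. Fu, T.-Q. Chen, R. Jia, and V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. In *NeurIPS*, 2024.

A. Gabrielov and A. Khovanskii. Multiplicity of a Noetherian intersection. In *Geometry of Differential Equations*. AMS, 1998.

S. Garg, D. Tsipras, P. Liang, and G. Valiant. What can Transformers learn in-context? A case study of simple function classes. In *NeurIPS*, 2022.

S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka, and F. Hutter. Transformers can do Bayesian inference. In *ICLR*, 2022.

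T. Nagler. Statistical foundations of prior-data fitted networks. In *ICML*, 2023.

O. Naim, J. Bolte, and N. Asher. Why Transformers struggle with distribution-independent in-context learning. arXiv:2502.03503, 2025.

T. Ông and G. Bökman. Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention. arXiv:2608.30417, 2026.

E. Santos-Escriche, V. Engelmayer, Y.-W. E. Lin, and S. Jegelka. How do Transformers learn to represent symmetries? arXiv:2610.10305, 2026.

V. Shahverdi, G. L. Marchetti, G. Bökman, and K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.

D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.

J. von Oswald et al. Transformers learn in-context by gradient descent. In *ICML*, 2023.

D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 15, 1988.

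## A PROOFS OF THE THEORETICAL RESULTS

### A.1 Behaviour at infinity

**Lemma 1.** *Let $f$ be as in (2), and let $V_i$ be the range of $\pi_i$. There is a real-analytic function $\hat f$ on $\prod_i\big((V_i\times\mathbb R)\setminus\{0\}\big)$ such that $f(z)=\hat f\big((\pi_iz_i,1)_i\big)$. It is unchanged when any pair $(\zeta_i,\tau_i)$ is multiplied by a positive number.*

*Proof.* Run the recursion

$$\tilde h_i^0=\zeta_i+\tau_i\Pi e_i,\qquad N_i^k=\frac{\tilde h_i^k}{\sqrt{\|\tilde h_i^k\|^2/p+\epsilon_0\tau_i^2}},\qquad \tilde h_i^{k+1}=\tilde h_i^k+\tau_i\Pi U_i^k(N_1^k,\dots,N_m^k),$$

and set $\hat f=U(N_1^K,\dots,N_m^K)$.

The radicand is positive if $\tau_i\ne0$. If $\tau_i=0$, then $\tilde h_i^k=\zeta_i\ne0$ for all $k$, so it is again positive. Hence $\hat f$ is analytic. Rescaling a pair by a positive number rescales its stream and leaves every $N_j^k$ unchanged. At $(\zeta_i,\tau_i)=(\pi_iz_i,1)$ we have $\tilde h_i^k=\Pi h_i^k$. ∎

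In particular, $f$ is bounded. If some tokens tend to infinity with limiting directions outside $\ker\pi_i$, then $f$ converges, and the limit depends on those tokens only through their directions.

**Lemma 2.** *Write the input of $f$ as $(v,u)$, where $v$ is one token and $u=(u_j)_j$. Further tokens may be held fixed. Suppose that for every $u$ in a nonempty open set, all $\pi_ju_j$ are nonzero and*

$$f(v,u/\tau)=H_u\big(\tau,w(\tau,v)\big)\quad\text{for each }v\text{ and all sufficiently small }\tau>0,$$

*where $H_u$ is analytic near $(0,0)$ and $w$ is a polynomial map with $w(0,v)=0$. Then $f$ does not depend on $v$.*

*Proof.* Give $v$ the index $1$. By Lemma 1, the left side equals $\hat f\big((\pi_1v,1),(\pi_ju_j,\tau)_j\big)$, which is analytic in $\tau\in\mathbb R$. Each of its Taylor coefficients at $\tau=0$ is a continuous function of the direction of the first pair. These directions lie in a compact sphere, so the coefficient is bounded in $v$.

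Since $w(0,v)=0$, the chain rule shows that each Taylor coefficient of the right side is a polynomial in $v$. The coefficients are therefore constant in $v$. By analyticity, the left side is independent of $v$ for all $\tau>0$, including $\tau=1$. Analyticity in $u$ extends this from the open set to all $u$. ∎

### A.2 The classification of symmetries

*Proof of Theorem 1.* Let $T$ be a symmetry and fix an input token $i$. Suppose that every output token of $T$ that depends on $z_i$ also depends on another token.

Put $z_i=v$, and let the other tokens be $u/\tau$. Output token $l$ has the form $\big(B_lu+\tau(A_lv+c_l)\big)/\tau$. Every $B_l$ is nonzero: by supposition when $A_l\ne0$, and by invertibility of $T$ when $A_l=0$. For generic $u$, all $B_lu$ and $u_j$ are nonzero, and

$$f(v,u/\tau)=\hat f\Big(\big(\pi_l(B_lu+\tau(A_lv+c_l)),\,\tau\big)_l\Big).$$

Lemma 2 makes $f$ independent of $z_i$, a contradiction. So for each $i$, some output token $\sigma(i)$ depends on $z_i$ and on nothing else. The map $\sigma$ is injective, hence a permutation.

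The symmetries form a closed subgroup of the affine group, and those with $\sigma=\mathrm{id}$ have finite index. It remains to show that the latter are bounded, which also bounds their inverses.

Suppose $T^{(k)}$ is an unbounded sequence of them. Pass to a subsequence so that, for each $j$, one of two things happens:

- $T_j^{(k)}$ converges; or
- $\|T_j^{(k)}\|\to\infty$ and $T_j^{(k)}/\|T_j^{(k)}\|$ converges to a nonzero affine map $S_j$.

The second case occurs for some $i$. Consider the dense set on which $S_jz_j\ne0$ for all $j$ in the second case. There, Lemma 1 shows that $f(z)=\lim_kf(T^{(k)}z)$ depends on $z_i$ only through the direction of $S_iz_i$.

If $S_i$ is invertible, $f$ is constant in $z_i$ along rays from the zero of $S_i$. Continuity at that point makes it constant in $z_i$.

Otherwise, take $w\ne0$ in the kernel of the linear part of $S_i$. Then $f$ is unchanged by $z_i\mapsto z_i+tw$. Its limit as $t\to\infty$ does not depend on $z_i$, by Lemma 1. Both cases contradict the hypothesis. ∎

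### A.3 The obstruction to sufficiency

*Proof of Theorem 2.* If $\pi=0$, the network ignores its context, so assume $\pi\ne0$.

**(a)** Let $A_0$ replace $(z_1,z_2)$ by $(z_2+z_1,\,z_2-z_1)/\sqrt2$ and fix the other tokens. We prove a stronger statement for later use.

> **(∗)** Let $f,g$ be analytic pre-normalised networks with the same $\pi$, and fix all tokens except $z_1,z_2$. If $f=g\circ A_0$, then $f$ does not depend on $z_1$.

This is trivial when $\pi=0$. Otherwise, for $\pi u\ne0$,

$$f(v,u/\tau)=\hat g\big((\pi(u+\tau v),\sqrt2\tau),\,(\pi(u-\tau v),\sqrt2\tau)\big),$$

and Lemma 2 applies. Taking $g=f$ and using each pair of tokens proves (a).

**(b)** Work in the span of the components of $\psi-\psi(0)$. If it is zero, there is nothing to prove. Otherwise, elimination by degree gives a basis $\psi_1,\dots,\psi_{r'}$ whose leading homogeneous parts $\psi_a^0$ are linearly independent. Let $d_a\ge1$ be their degrees.

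For $u=(u_2,\dots,u_n)$, put

$$P_a(u,\tau)=\tau^{d_a}\sum_{j=2}^n\psi_a(u_j/\tau).$$

This is a polynomial, with $P(u,0)=\sum_j\psi^0(u_j)$. No nonzero combination of the $\psi_a^0$ is constant, so the partial derivatives of $\psi^0$, taken over all points, span $\mathbb R^{r'}$. Since $n-1\ge r'$, the map $P(\cdot,0)$ has surjective derivative at some $u$, and hence at generic $u$.

Fix such a $u$ with all $\pi u_j\ne0$. The analytic implicit function theorem gives $u'(\tau,w)$ near $(0,0)$ with

$$u'(0,0)=u,\qquad P(u'(\tau,w),\tau)=P(u,\tau)+w.$$

Take $w_a=\tau^{d_a}\psi_a(v)$. The contexts $(v,u/\tau)$ and $(0,u'/\tau)$ then have the same statistic, so

$$f(v,u/\tau)=\hat f\big((0,1),(\pi u_j'(\tau,w),\tau)_j\big).$$

By Lemma 2, $f$ ignores the first token. The same argument applies to every token.

**(c)** Let $e_y$ be the response coordinate. If $\pi e_y=0$, the claim is immediate. Otherwise, for $X$ in general position, $\ker X^\top$ contains a vector $w$ with no zero entry. Then

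$$f(X,y)=\lim_{t\to\infty}f(X,y+tw)=\hat f\big((w_i\pi e_y,0)_i\big),$$

which does not depend on $y$. Continuity extends this to all $X$. ∎

### A.4 The power law

We use the following form of the Łojasiewicz inequality (Bochnak et al., 1998, Proposition 2.6.2 and Theorem 2.6.6). Let $\mathcal K$ be a closed semialgebraic set. Let $F,G$ be polynomials such that $F=0$ implies $G=0$ on $\mathcal K$. Then there are positive integers $a,m$ and a constant $C$ with

$$|G(\omega)|^a\le C(1+\|\omega\|^2)^m|F(\omega)|\qquad\text{for all }\omega\in\mathcal K. \tag{4}$$

*Proof of Theorem 3(a).* A Transformer is not semialgebraic. We therefore enlarge the family so that its derivatives are described semialgebraically while (∗) still applies.

**Step 1: derivatives are polynomials in the state.** The *state* $\xi$ of a forward pass lists:

- every factor $\rho=(\|\Pi h\|^2/p+\epsilon_0)^{-1/2}$;
- every attention probability $\alpha_j$, whose logit we denote by $\ell_j$;
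- the normal distribution function $\Phi(v)$ and density $\phi(v)$ at every GELU input $v$.

Since $\mathrm{GELU}(v)=v\Phi(v)$, all other quantities are polynomials in $\theta$, the prompt and earlier entries of $\xi$. Moreover,

$$d\rho=-\frac{\rho^3}{2p}\,d\|\Pi h\|^2,\qquad d\alpha_j=\alpha_j\Big(d\ell_j-\sum_k\alpha_k\,d\ell_k\Big),\qquad d\Phi=\phi\,dv,\qquad d\phi=-v\phi\,dv. \tag{5}$$

By induction, every derivative of $f_\theta$ with respect to $Z$ is a fixed polynomial in $(\theta,Z,x_\star,\xi)$.

Put $\Gamma(Z)=f_\theta(Z)-f_\theta(A_0Z)$, suppressing the query. Let $\xi'$ be the state at $A_0Z$, and let $\omega=(\theta,Z,x_\star,\xi,\xi')$. For each multi-index $\kappa$ in the coordinates of $z_1,z_2$, we have $\partial^\kappa\Gamma=P_\kappa(\omega)$ for a polynomial $P_\kappa$.

By Hilbert's basis theorem, there is $k_0$ such that the $P_\kappa$ with $|\kappa|\le k_0$ generate the ideal of all the $P_\kappa$. Let $F=\sum_{|\kappa|\le k_0}P_\kappa^2$, and let $G$ be the polynomial representing $(\partial f_\theta/\partial y_1)^2$.

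**Step 2: relaxed states.** Let $\mathcal K$ consist of all $\omega$ in which both states satisfy the following conditions:

- each $\rho$ obeys $\rho\ge0$ and $\rho^2(\|\Pi h\|^2/p+\epsilon_0)=1$;
- each vector of attention probabilities lies in the closed simplex.

The entries standing for $\Phi$ and $\phi$ are unrestricted. The set $\mathcal K$ is closed and semialgebraic, and contains all true forward passes.

Every relaxed state is the true state of a modified network. Mark its values by $\circ$. Separately at each token and unit, replace softmax and the pair $(\phi,\Phi)$ by

$$\frac{\alpha_j^\circ e^{\ell_j-\ell_j^\circ}}{\sum_k\alpha_k^\circ e^{\ell_k-\ell_k^\circ}},\qquad \tilde\phi(v)=\phi^\circ e^{((v^\circ)^2-v^2)/2},\qquad \tilde\Phi(v)=\Phi^\circ+\int_{v^\circ}^v\tilde\phi.$$

These functions are analytic everywhere, take the prescribed values, and satisfy (5). We obtain analytic pre-normalised networks $f^\xi$ and $f^{\xi'}$, with the same $\pi$. Their derivatives at $Z$ and $A_0Z$ are given by the polynomials of Step 1.

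If $F(\omega)=0$, then every $P_\kappa(\omega)$ vanishes. So $f^\xi-f^{\xi'}\circ A_0$ has zero Taylor series in $(z_1,z_2)$, and vanishes identically in those tokens. By (∗), $G(\omega)=0$. Thus (4) applies.

The entries of true states are bounded by $\max(1,\epsilon_0^{-1/2})$. Consequently, for all weights and prompts,

$$\Big|\frac{\partial f_\theta}{\partial y_1}\Big|^{2a}\le C(1+\|\theta\|)^{2m}\,w\sum_{|\kappa|\le k_0}(\partial^\kappa\Gamma)^2,\qquad w=(1+\|Z\|^2+\|x_\star\|^2)^m. \tag{6}$$

**Step 3: accuracy bounds the left side below.** Choose a compact set of positive definite matrices such that the event $\Omega$ that $\Sigma$ lies in it satisfies $\nu\Pr(\Omega^c)\le\delta\,\mathbb Ef_R^2/2$. We have

$$\mathbb E[2f_\theta f_R-f_\theta^2]\ge\delta\,\mathbb Ef_R^2,\qquad 2f_\theta f_R-f_\theta^2\le f_R^2,\qquad \mathbb E[f_R^2\mid\Sigma]\le\nu.$$

Hence $\mathbb E[1_\Omega f_\theta f_R]\ge\delta\,\mathbb Ef_R^2/4$. The posterior mean property, Gaussian integration by parts in $\beta$, and exchangeability of the examples give

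$$\mathbb E[1_\Omega f_\theta f_R]=\mathbb E[1_\Omega f_\theta\,x_\star^\top\beta]=n\,\mathbb E\Big[1_\Omega\,(x_1^\top x_\star)\frac{\partial f_\theta}{\partial y_1}\Big].$$

By Hölder's inequality, $\mathbb E[1_\Omega|\partial f_\theta/\partial y_1|^{2a}]\ge c_1>0$, with $c_1$ independent of $\theta$.

**Step 4: sensitivity bounds the right side above.** Given $\Sigma$ and $\beta$, the tokens are independent with density proportional to

$$\exp\big(-x^\top\Sigma^{-1}x/2-(y-\beta^\top x)^2/2\big).$$

Let $(\partial^\kappa)^*$ be the adjoint of $\partial^\kappa$ under this law. Its coefficients are polynomials in $Z$, $\beta$ and $\Sigma^{-1}$, and $\Sigma^{-1}$ is bounded on $\Omega$. By Step 1, each derivative of $\Gamma$ is polynomially bounded in $\theta$ and the prompt. Integration by parts and Cauchy–Schwarz give

$$\mathbb E[1_\Omega w(\partial^\kappa\Gamma)^2]=\mathbb E\big[1_\Omega\,\Gamma\,(\partial^\kappa)^*(w\,\partial^\kappa\Gamma)\big]\le C(1+\|\theta\|)^{m'}\|\Gamma\|_{L^2},$$

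where $m'$ does not depend on the environment.

The map $A_0$ preserves both the prompt law and $\bar f_\theta$, so $\|\Gamma\|_{L^2}\le2\|f_\theta-\bar f_\theta\|_{L^2}$. Integrating (6) over $\Omega$ gives $c_1\le C(1+\|\theta\|)^{2m+m'}\sqrt{D(f_\theta)}$. This proves (a) with $q=4m+2m'$. ∎

*Proof of Theorem 3(b).* Store a vector $v$ in the residual stream as $h=\eta(v,-v)$. LayerNorm with gain $\sqrt{\epsilon_0}/\eta$ returns

$$(v,-v)\big(1+2\eta^2\|v\|^2/(p\epsilon_0)\big)^{-1/2}=(v,-v)+O(\eta^2\|v\|^3). \tag{7}$$

Sublayers write in the same format. For every real $v$,

$$\sqrt{\pi/2}\;\eta^{-2}\big(\mathrm{GELU}(\eta v)+\mathrm{GELU}(-\eta v)\big)=v^2+O(\eta^2v^4),$$

where $\pi$ here denotes the usual constant. A feedforward map can therefore approximate products by polarisation.

The first block has zero attention, and its feedforward map writes $y_ix_i$ into unused coordinates. The second block averages these vectors by uniform attention. Its feedforward map takes the inner product of the average with $x_\star$.

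With readout coefficient $c_0$, the prediction differs from $c_0x_\star^\top b/n$ by at most $\eta^2$ times a fixed polynomial in the prompt norm. All weights are $O(1/\eta)$. The limiting predictor is invariant, so $D=O(\eta^4)$. Its relative risk is below one for small $c_0>0$, because $\mathbb E[x_\star^\top b\,f_R]=(\nu/d)\,\mathbb E\operatorname{tr}M>0$. ∎

*Proof of Corollary 1.* Part (i) is immediate. For (ii), $\theta=0$ has $R=1$ and $D=0$. So $R(f_{\theta_\lambda})\le1$ and $D(f_{\theta_\lambda})\le1/\lambda$. For each $\delta>0$, Theorem 3(a) then excludes $R\le1-\delta$ once $\lambda$ is large. ∎

### A.5 Lower bounds at large scale

If $\pi=0$, then $R_\infty\ge1$ and parts (a) and (b) of Theorem 4 are trivial. Otherwise $\pi(x_i,\beta^\top x_i)\ne0$ almost surely. By Lemma 1,

$$f_\theta(\sqrt tX,\sqrt tX\beta+\varepsilon,x_\star)\longrightarrow f_\infty(X):=\hat f_\theta\big((\pi(x_i,\beta^\top x_i),0)_i\big),$$

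where the query token is held fixed, and we suppress the dependence of $f_\infty$ on $\beta$ and $x_\star$.

The prediction is bounded, and $f_R\to x_\star^\top\beta$ in $L^2$. So $R_\infty$ and $D_\infty(s)$ exist, and are given by (3) with $f_\infty$ and $x_\star^\top\beta$ in place of $f$ and $f_R$. Their denominators equal $\nu$. The function $f_\infty$ is unchanged by positive rescaling of any row of $X$.

*Proof of Theorem 4(a).* Let $z_i=(x_i,\beta^\top x_i)$, and let $Z_t$ have rows $t^2z_1,tz_2,\dots,tz_n$. Then $f_\theta(Z_t)\to f_\infty(X)$.

Choose $A\in O(n)$ whose first column is positive. Every row of $AZ_t$ has limiting direction $z_1$, so $f_\theta(AZ_t)$ converges to a function $g(z_1,x_\star)$. It follows that $\mathbb E(f_\infty-g)^2\le\nu\Delta^2$.

One example reveals only one direction of $\beta$, so $\mathbb E(g-x_\star^\top\beta)^2\ge\nu(1-1/d)$. The triangle inequality completes the proof. ∎

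For (b), we show that a function of the row directions cannot respond to a change of covariance without being sensitive to rotations.

**Lemma 3.** *Let $X\in\mathbb R^{n\times d}$ be standard Gaussian, with $d\ge5$ and $n\ge2d$. Let $F$ be bounded, measurable and invariant under positive rescaling of each row. There is an absolute constant $C$ such that, for every unit vector $u$,*

$$\big|\mathbb E[F(X)(\|Xu\|^2-n)]\big|\le C\sqrt{nd}\;\big\|F-\mathbb E[F\mid M]\big\|_{L^2}.$$

*Proof.* Put $P=uu^\top$, $H=XM^{-1}X^\top$ and $\mathcal D_i=x_i\cdot\nabla_{x_i}$. Integration by parts in the radius $\|x_i\|$ shows that $\mathcal D_i$ has adjoint $\mathcal D_i^*a=(\|x_i\|^2-d)a-\mathcal D_ia$. Define

$$a_i=\tfrac{n+2}2(x_i^\top u)(x_i^\top M^{-1}u),\qquad W=\sum_i\mathcal D_i^*a_i.$$

Almost surely, $M$ remains invertible after removing any two rows. With directions and other rows fixed, the $a_i$ are therefore smooth in any two radii and have derivatives of polynomial growth. This justifies the radial integrations below. Since $F$ does not depend on the radii,

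$$\mathbb E[FW]=0,\qquad \mathbb E[F(\|X\|_F^2-nd)]=0. \tag{8}$$

**The conditional mean of $W$.** Given $M$, the vector $v_i=M^{-1/2}x_i$ is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbb R^n$. Hence, for symmetric $Q$,

$$\mathbb E[(v_i^\top Qv_i)v_iv_i^\top\mid M]=\frac{2Q+(\operatorname{tr}Q)I}{n(n+2)}.$$

Take $Q$ to be the symmetric part of $M^{1/2}PM^{-1/2}$, which has trace one. This gives

$$\mathbb E\Big[\sum_ia_ix_ix_i^\top\,\Big|\,M\Big]=\tfrac12(MP+PM+M).$$

Let $g(M)$ be smooth and compactly supported in the positive definite cone. Since $\mathcal D_ig=2x_i^\top\nabla g\,x_i$,

$$\mathbb E[gW]=\mathbb E\operatorname{tr}\big[\nabla g\,(MP+PM+M)\big]=\mathbb E\Big[g\,\Big(\|Xu\|^2-n+\tfrac12(\|X\|_F^2-nd)\Big)\Big].$$

The last equality is Gaussian integration by parts along the vector fields $XP$ and $X/2$. The expression multiplying $g$ is therefore $\mathbb E[W\mid M]$.

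**The norm of $W$.** Differentiation gives

$$\mathcal D_ia_i=2a_i(1-H_{ii}),\qquad (\mathcal D_ja_i)(\mathcal D_ia_j)=4a_ia_jH_{ij}^2\quad(i\ne j).$$

Let $w=(M-x_ix_i^\top)^{-1}u$, which is independent of $x_i$. The Sherman–Morrison formula gives $|x_i^\top M^{-1}u|\le|x_i^\top w|$. The second moment of an inverse Wishart matrix (von Rosen, 1988) gives

$$\mathbb E\|w\|^2=\frac{n-2}{(n-d-1)(n-d-2)(n-d-4)}\le\frac C{n^2}.$$

Also $|\mathcal D_i^*a_i|\le|a_i|\big(|\|x_i\|^2-d|+2\big)$. Hölder's inequality, conditionally on $w$, yields $\mathbb Ea_i^2\le C$ and $\mathbb E(\mathcal D_i^*a_i)^2\le Cd$.

For $i\ne j$, two integrations by parts give $\mathbb E[\mathcal D_i^*a_i\,\mathcal D_j^*a_j]=4\mathbb E[a_ia_jH_{ij}^2]$. Since $H$ is an orthogonal projection, $\sum_{i,j}|a_ia_j|H_{ij}^2\le\sum_ia_i^2$. Thus $\mathbb EW^2\le Cnd$.

Finally, (8) gives

$$\mathbb E[F(\|Xu\|^2-n)]=\mathbb E\big[F\,\mathbb E[W\mid M]\big]=\mathbb E\big[(\mathbb E[F\mid M]-F)\,W\big],$$

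and Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 4(b).* Let $X$ be standard Gaussian. Put

$$Y=x_\star^\top(I-uu^\top)\beta,\qquad \chi(s)=\mathbb E[f_\infty(XG_s)\,Y].$$

Thus $\chi(s)$ measures how well the model predicts the part of the target orthogonal to the spike. Note that $\mathbb EY^2\le\nu$.

**Initial value.** At $s=0$ the prediction does not depend on $u$. Therefore

$$\chi(0)=(1-1/d)\,\mathbb E[f_\infty\,x_\star^\top\beta]\ge(1-1/d)\,\delta\nu/2\ge2\delta\nu/5.$$

**Rate of change.** Differentiating the Gaussian density gives

$$\chi'(s)=\mathbb E\big[f_\infty(XG_s)(\|Xu\|^2-n)\,Y\big].$$

Given $(u,\beta,x_\star)$, conditioning on $X^\top X$ is the same as averaging over context rotations. Apply Lemma 3 to $F(X)=f_\infty(XG_s)$, and then Cauchy–Schwarz over $(u,\beta,x_\star)$. We obtain

$$|\chi'(s)|\le C\nu\sqrt{nd\,D_\infty(s)}. \tag{9}$$

**Final value.** At $\tau_i=0$ the context streams in Lemma 1 are never updated. So $f_\infty$ depends on the context only through the unit vectors $\pi z_i/\|\pi z_i\|$.

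It is $\Lambda$-Lipschitz in these vectors, measured by the largest change of any one, with $\Lambda\le B^{CL}$ uniformly in the query. Indeed, $N$ is bounded by $\sqrt p$ and is $\epsilon_0^{-1/2}$-Lipschitz, GELU is 2-Lipschitz, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Each sublayer thus contributes a factor at most $B^C$.

Write $x_i^\perp=(I-uu^\top)x_i$. The $i$th noiseless token under $G_s$ is

$$z_i=e^s(x_i^\top u)\,(u,\beta^\top u)+(x_i^\perp,\beta^\top x_i^\perp).$$

Dropping the second term changes $\pi z_i/\|\pi z_i\|$ by at most $2\min(1,r_i)$, where

$$r_i=e^{-s}\,\frac{\|(x_i^\perp,\beta^\top x_i^\perp)\|}{|x_i^\top u|}\cdot\frac{\|\pi\|_{\mathrm{op}}}{\|\pi(u,\beta^\top u)\|}.$$

Let $(v,v_0)$ be a top right singular vector of $\pi$, of unit length. The last factor is at most $1/|v^\top u+v_0\beta^\top u|$.

Here $\beta^\top u$ is standard Gaussian and independent of $u$, and one of $\|v\|$ and $|v_0|$ is at least $1/\sqrt2$. So $v^\top u+v_0\beta^\top u$ has density at most $C\sqrt d$, and its absolute value has moment of order $-1/2$ at most $Cd^{1/4}$. Given $u$, the quantities $\|(x_i^\perp,\beta^\top x_i^\perp)\|$, $x_i^\top u$ and $\beta^\top u$ are independent. Hence

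$$\mathbb E\min(1,r_i)^2\le\mathbb Er_i^{1/2}\le C\sqrt d\,e^{-s/2}.$$

Once the second terms are dropped, the prediction depends on $\beta$ only through $\beta^\top u$, so it is uncorrelated with $Y$. It follows that

$$|\chi(s)|\le C\sqrt\nu\,\Lambda\,(n\sqrt d)^{1/2}e^{-s/4}.$$

Since $\nu\ge1$, the choice of $S$ in the theorem gives $|\chi(S)|\le\delta\nu/5$ for a sufficiently large absolute constant.

Integrating (9) now gives $\delta/5\le C\sqrt{nd}\int_0^S\sqrt{D_\infty(s)}\,ds$. Cauchy–Schwarz proves (b). ∎

### A.6 Attaining the logarithmic rate

*Proof of Theorem 4(c).* Constants may now depend on $n,d,\epsilon_0$ and the query law.

**The predictor.** For noiseless tokens, put $\tilde z_i=z_i/\|z_i\|$ and $Q=n^{-1}\sum_i\tilde z_i\tilde z_i^\top$. Its covariate and response blocks satisfy $Q_{xx}^{-1}Q_{xy}=\beta$. Let $\ell=-\log\det Q_{xx}\ge0$, and define

$$F_J=(1-\ell/J)_+\;x_\star^\top Q_{xx}^{-1}Q_{xy}=(1-\ell/J)_+\;x_\star^\top\beta.$$

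Write $z_i=Kg_i$, where the $g_i$ are standard Gaussian and $K$ stacks $G_s$ above $\beta^\top G_s$. Then

$$\ell=2d\log\|K\|_{\mathrm{op}}-2\log\det G_s-\log\det\Big(\frac1n\sum_i\frac{\|K\|_{\mathrm{op}}^2}{\|Kg_i\|^2}\,g_ig_i^\top\Big).$$

For a top right singular vector $v$ of $K$, we have $|v^\top g_i|\le\|Kg_i\|/\|K\|_{\mathrm{op}}\le\|g_i\|$. The last logarithm is therefore bounded in absolute value by

$$\Big|\log\det\frac1n\sum_ig_ig_i^\top\Big|+2d\max_i\big(\big|\log\|g_i\|\big|+\big|\log|v^\top g_i|\big|\big).$$

This has a finite second moment that does not depend on $K$. Hence

$$\operatorname{Var}(F_J\mid u,\beta,x_\star)\le C(x_\star^\top\beta)^2/J^2,$$

and $F_J$ has sensitivity at most $C/J^2$ for every $s$. At $s=0$, the first two terms of $\ell$ sum to $d\log(1+\|\beta\|^2)$. So also $\mathbb E(F_J-x_\star^\top\beta)^2\le C/J^2$.

**The attention layer.** Use the storage format of (7). As $t\to\infty$ with $\eta$ fixed, LayerNorm maps context token $i$ to a fixed multiple of the stored form of $\tilde z_i$. Its shift supplies a constant coordinate for the attention queries.

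Take $d+2$ heads with values $\tilde z_i$. Head $0$ is uniform and returns $\mu=n^{-1}\sum_i\tilde z_i$. Head $j\ge1$ has logits $\eta\tilde z_{ij}$, and returns $\mu$ plus $\eta$ times column $j$ of $Q-\mu\mu^\top$, up to $O(\eta^2)$. The output projection can thus store $\mu$ and $Q-\mu\mu^\top+O(\eta)$ beside $x_\star$, uniformly over contexts.

**The feedforward layer.** Regard $F_J$ as a function of these stored quantities. Extend its cutoff by zero where $\det Q_{xx}\le e^{-J}$, and by one where $\det Q_{xx}\ge1$. By Cramer's rule, the extension and its Lipschitz constant are at most $e^{CJ}$ on a centred cube of half-width $2e^J$.

In fixed dimension, such a function is approximated within $e^{-J}$ by a one-hidden-layer GELU map with width and weights at most $e^{CJ}$. To see this, make three successive approximations, each of polynomial cost:

1. Take a Fejér mean of a periodic Lipschitz extension.
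2. Interpolate each resulting sinusoid piecewise linearly in its scalar argument.
3. Use $\max(v,0)=\mathrm{GELU}(kv)/k+O(1/k)$, which holds uniformly in $v$.

Outside the cube, this map is bounded by $e^{CJ}(1+\|x_\star\|)$. The query has all moments finite, so that region contributes $O(e^{-J})$ in $L^2$.

Finally, take $\eta=e^{-C_1J}$ with $C_1$ large. The attention error and the errors (7) in the two remaining normalisations then contribute $O(e^{-J})$ in $L^2$, uniformly in $s$. The resulting Transformer has $B\le e^{C'J}$ and $\|f_\infty-F_J\|_{L^2}=O(e^{-J})$, which proves (c). ∎
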